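# COMPLEXITY OF MAXIMIZING UNCONDITIONAL NORMS OVER PARALLELOTOPES

Claude

*Autonomous unpublished manuscript*

Bodlaender, Gritzmann, Klee and van Leeuwen proved that it is **NP**-hard to maximize a $p$-norm over an $n$-dimensional parallelotope. Here their theorem is extended to every sequence of *unconditional* norms whose unit balls need $2^{n^\delta}$ facets to be approximated to some inverse-polynomial accuracy. The transformation is non-uniform, since the norms need not be computable. For a polynomial-time computable *symmetric* norm on sequences whose balls need that many facets at some constant accuracy, approximation within some constant factor is **NP**-hard in the ordinary sense. Both conditions are essentially necessary, unless **NP** has subexponential circuits. Without unconditionality, even $2^{n^{1/4}}$ facets do not force hardness, assuming the non-uniform exponential time hypothesis. Finally, assuming the Unique Games Conjecture, we identify the exact approximation threshold for each rational $p$ with $1<p<2$, and show that it exceeds the hardness factor known before.

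## Introduction

Fix a norm on $\mathbb R^n$ for each $n$. The problem studied here is to find, for variable $n$, the maximum $\mu(P)$ of the norm over a given polytope $P\subset\mathbb R^n$. Mangasarian and Shiau [20] showed that this is **NP**-hard for the $p$-norms with $p\in\mathbb N$. Bodlaender, Gritzmann, Klee and van Leeuwen [7, Theorem 15] proved that it remains so when $P$ is an $n$-parallelotope with its center or a vertex at the origin. For other norms they needed more general polytopes, together with a parallelotope strictly inscribed in the ball. They conjectured that maximization over general polytopes is hard for every norm whose ball is not a polytope with polynomially many facets.

Later work has concentrated on approximation for $p$-norms. Brieden [8] treats general polytopes. For parallelotopes the problem is that of computing the $\infty\to p$ norm of a matrix. Let $\gamma_p$ denote the $L_p$-norm of a standard normal variable.

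- For $p>2$, Bhaskara and Vijayaraghavan [4] proved that every constant factor is **NP**-hard. They also excluded the factor $2^{(\log n)^{1-\varepsilon}}$ unless **NP** has quasipolynomial algorithms.
- For $p=2$ the threshold is $\sqrt{\pi/2}$, by Nesterov [25] and Briët, Regev and Saket [9].
- For $p=1$, Raghavendra and Steurer [28] showed under the Unique Games Conjecture that the threshold is Grothendieck's constant.
- For $1<p<2$, Bhattiprolu, Ghosh, Guruswami, Lee and Tulsiani [5] proved hardness below $1/(\gamma_1\gamma_p)$. The known algorithms [25], [6] have larger ratios.

There are also tight query bounds when the norm is part of the input and is given by an oracle [19], [12]. These do not say which fixed norms are hard.

Let $F_n(\varepsilon)$ be the least number of facets of a polytope that approximates the unit ball in $\mathbb R^n$ with relative error $\varepsilon$. Section 1 contains the preliminaries, and the results are as follows.

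(Section 2) Suppose that the norms are unconditional and that $F_n(n^{-c})\ge 2^{n^\delta}$ for some $c,\delta>0$ and all large $n$. Then maximization over parallelotopes is **NP**-hard under non-uniform transformations, even to some inverse-polynomial accuracy. If instead $\log F_n(n^{-c})=n^{o(1)}$ for every $c$, then subexponentially many linear programs give every such accuracy. This is a corrected form of the conjecture of [7] for unconditional norms, and it holds already for parallelotopes.

(Section 3) Suppose that the norms are restrictions of one polynomial-time computable symmetric norm. If $F_n(\varepsilon)\ge2^{n^\delta}$ for all large $n$, then approximation within $1+c_0\varepsilon\delta$ is **NP**-hard, where $c_0>0$ is an absolute constant. If $\log F_n(\varepsilon)=n^{o(1)}$ for every $\varepsilon$, there is a subexponential approximation scheme.

(Section 4) There are norms with $F_n(1/4)\ge 2^{n^{1/4}}$ for which maximization over arbitrary polytopes is not **NP**-hard, unless SAT on $m$ input bits has circuits of size $2^{O(\sqrt m)}$. These norms are chosen at random and are not claimed to be efficiently computable.

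(Section 5) Under the Unique Games Conjecture, the threshold for rational $p\in(1,2)$ equals the integrality ratio $K_p$ of the natural convex relaxation. Without any hypothesis, $K_p>1/(\gamma_1\gamma_p)$. No new factor is claimed for $p=1$ or $p\ge2$.

Hardness always refers to polynomial-time many-one transformations. A problem is **NP**-*hard with advice* if the transformation may use a string of polynomial length that depends only on the length of its input. A polynomial-time algorithm for such a problem would give $\mathbf{NP}\subseteq\mathbf P/\mathrm{poly}$. To *approximate within* $\rho$ is to output a number $v$ with $v\le\mu(P)\le\rho v$. Hardness of approximation is always proved by producing a gap.

## 1. Norms, facets, and parallelotopes

A norm on $\mathbb R^n$ is *unconditional* if it is unchanged when signs of coordinates are changed. It is then nondecreasing in the absolute value of each coordinate. We always scale the coordinates so that the standard basis vectors $e_i$ have norm 1, whence $\|x\|_\infty\le\|x\|\le\|x\|_1$. Norms are *polynomial-time computable* if $\|x\|$ can be found with error $2^{-t}$ in time polynomial in $t$ and the size of $x$.

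An *$\mathcal H$-polytope* is a polytope given by rational linear inequalities. For an $n\times d$ matrix $A$, put $\mu(A)=\mu(A[-1,1]^d)$. By convexity, $\mu(A)=\|Ay\|$ for some $y\in\{-1,1\}^d$. Our constructions produce such matrices, and a perturbation, as in [7], turns them into full-dimensional parallelotopes.

**Lemma 1.** *Given $A\in\mathbb Q^{n\times d}$ with $2d\le n$ and a rational $\eta>0$, one can compute in polynomial time nonsingular $n\times n$ matrices $A_0,A_1$ with the following property. For every unconditional norm, both $\mu(A_0[-1,1]^n)$ and $\mu(A_1[0,1]^n)$ are within $\eta$ of $\mu(A)$.*

**Proof.** The square matrices $[A,\,0]$ and $[A,\,-A,\,0]$ map $[-1,1]^n$ and $[0,1]^n$, respectively, onto $A[-1,1]^d$. Add $tI$ to each, where $t=j\eta/(n(n+1))$ for some $j\in\{1,\dots,n+1\}$. For each matrix at most $n$ values of $t$ make the sum singular. No image point moves by more than $tn\le\eta$. ∎

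Hence every hardness result below holds both for parallelotopes centered at the origin and for those with a vertex there.

For $0<\varepsilon<1$ and a norm with unit ball $B$, let $F(\varepsilon)$ be the least number of facets of a polytope $Q$ with $B\subseteq Q\subseteq(1-\varepsilon)^{-1}B$. Equivalently, it is the least size of a set $\mathcal W\subset\mathbb R^n$ such that

$$(1-\varepsilon)\|x\|\le\max_{w\in\mathcal W}\langle w,x\rangle\le\|x\|\qquad\text{for all }x. \tag{1}$$

Let $x_S$ be the vector that agrees with $x$ on the index set $S$ and is zero elsewhere. The *depth* $k(\varepsilon)$ of an unconditional norm is the least $k$ such that each $x$ satisfies $\|x_S\|\ge(1-\varepsilon)\|x\|$ for some $S$ with $|S|\le k$. We write $F_n$ and $k_n$ when the dimension varies.

**Lemma 2.** *For an unconditional norm on $\mathbb R^n$ there is a vector $a\ge0$ with $\|a\|\le1$ whose support $U$ has at least $k(\varepsilon)$ elements, and for which*

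$$\|a-a_ie_i\|\le\|a\|-\varepsilon/n\qquad(i\in U).$$

**Proof.** There is an $x\ge0$ of norm 1 with $\|x_S\|<1-\varepsilon$ whenever $|S|<k(\varepsilon)$. Choose $U$ to maximize $\|x_U\|-\varepsilon|U|/n$, and put $a=x_U$. Comparison with the full index set gives $\|a\|\ge1-\varepsilon$, so $|U|\ge k(\varepsilon)$. Comparison with $U\setminus\{i\}$ gives the displayed inequality. ∎

**Lemma 3.** *For an unconditional norm on $\mathbb R^n$ and $0<\varepsilon<1/2$,*

$$\text{(i) } F(2\varepsilon)\le(3n^2/\varepsilon)^{k(\varepsilon)},\qquad
\text{(ii) } F(\varepsilon/2n)\ge2^{k(\varepsilon)},\qquad
\text{(iii) } k(2\varepsilon)\le1+2\varepsilon^{-2}\ln F(\varepsilon).$$

**Proof.** (i) Let $\mathcal W$ consist of the vectors in the dual ball that have at most $k(\varepsilon)$ nonzero coordinates, all multiples of $\varepsilon/n$. Their number is at most the stated bound. Given $x$, choose $S$ as in the definition of depth, and take a norming functional for $x_S$ that is supported on $S$. Rounding its coordinates toward zero gives a member of $\mathcal W$, and loses at most $(\varepsilon/n)\|x\|_1\le\varepsilon\|x\|$.

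(ii) Take $a$ from Lemma 2. The midpoint of two distinct sign changes of $a$ has norm at most $\|a\|-\varepsilon/n<(1-\varepsilon/2n)\|a\|$. So at accuracy $\varepsilon/2n$, no functional in (1) serves two of these $2^{|U|}$ points.

(iii) Let $\|x\|=1$, and let $\sigma_i$ be independent random signs. By (1), some $w$ in the dual ball satisfies $\sum\sigma_iw_ix_i\ge1-\varepsilon$ with probability at least $1/F(\varepsilon)$. Put $k=1+\lfloor2\varepsilon^{-2}\ln F(\varepsilon)\rfloor$; we may assume $k<n$. Let $S$ index the $k$ largest of the numbers $|w_ix_i|$. All $n$ numbers have sum at most 1, so $\sum_{i\notin S}(w_ix_i)^2\le1/k$. By Hoeffding's inequality, $\sum_{i\notin S}\sigma_iw_ix_i\ge\varepsilon$ has probability at most $e^{-k\varepsilon^2/2}<1/F(\varepsilon)$. Hence $\|x_S\|\ge\sum_{i\in S}|w_ix_i|\ge1-2\varepsilon$. ∎

The splitting of a random sum used in (iii) is classical; see [23].

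## 2. Unconditional norms

For a fixed sequence of norms, PARMAX denotes the following problem.

*Instance:* A rational $n$-parallelotope $P\subset\mathbb R^n$ and a rational number $\beta$.

*Question:* Is $\mu(P)\ge\beta$?

We begin with the easy upper bounds.

**Theorem 4.** *For any norm and any polytope $P$, maximizing $F(\varepsilon)$ fixed linear functions over $P$ approximates $\mu(P)$ within $(1-\varepsilon)^{-1}$. If the norm is unconditional, $P$ is a parallelotope, and an integer $k$ with $k(\varepsilon)\le k\le n$ is given, then the same ratio is obtained by evaluating the norm at $n^{O(k)}$ points. These can be listed in time $n^{O(k)}$ times a polynomial in the input size.*

**Proof.** The first assertion follows from (1). For the second, project $P$ onto each coordinate subspace of dimension $k$. The largest norm of a vertex of a projection lies between $(1-\varepsilon)\mu(P)$ and $\mu(P)$. Each projection is a sum of $n$ segments in $\mathbb R^k$, so it has $n^{O(k)}$ vertices. To list them, add one segment at a time and discard the non-vertices by linear programming. ∎

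The lower bound has no hypothesis about inscribed parallelotopes. Near a typical point the norm is almost linear, and unconditionality repeats this behavior in every orthant. A parallelotope whose vertices all lie near sign changes of that point therefore sees a weighted 1-norm.

**Theorem 5.** *Fix an unconditional norm on $\mathbb R^n$ and an integer $1/\varepsilon\ge2$, and put $\tau=\varepsilon^3/(1024n^7)$. There are a rational number $\lambda\le3/2$ and a string, both of size polynomial in $n$ and $\log(1/\varepsilon)$, with the following property. From the string and any graph $G$ with between $1$ and $k(\varepsilon)/4$ edges, one can compute in polynomial time an $n$-parallelotope $P$ such that*

$$|\mu(P)-\lambda-\tau\operatorname{maxcut}(G)|\le\tau/4.$$

**Proof.** Write $f(x)=\|x\|$, and take $a$ and $U$ from Lemma 2. Set

$$\alpha=\frac\varepsilon n,\qquad L=\frac{128n^2}\alpha,\qquad\rho=\frac\alpha{4nL}.$$

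Then $\tau=\alpha\rho/(2n)$ and $4n\rho/L=\tau/16$.

We first find a point of near-linearity. Choose $l_1,\dots,l_n$ independently and uniformly from $\{0,\dots,L-1\}$, and let $z_i=\rho(\lceil a_i/\rho\rceil+l_i)$. Then $z\ge a$ and $\|z-a\|_1\le\alpha/4$. The second differences

$$D_i=f(z+\rho e_i)-2f(z)+f(z-\rho e_i)$$

are nonnegative. The sum of $D_i$ over all values of $l_i$ telescopes to at most $2\rho$, so $\mathbb E\sum_iD_i\le2n\rho/L$. Thus with probability at least $1/2$ every $D_i$ is at most $\tau/16$. Fix such a $z$.

Let $w$ be a subgradient of $f$ at $z$, and let $s_i=(f(z+\rho e_i)-f(z))/\rho$. Convexity gives $s_i-D_i/\rho\le w_i\le s_i\le1$. For $i\in U$,

$$w_iz_i\ge f(z)-f(z-z_ie_i)\ge f(a)-f(a-a_ie_i)-\alpha/4\ge3\alpha/4.$$

Since $z_i\le5/4$, it follows that $s_i\ge\alpha/2$.

If $h\ge0$ and $\|h\|_1\le\rho$, then $z+h$ is a convex combination of $z$ and the points $z+\rho e_i$. Hence

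$$\langle s,h\rangle-\tau/16\le\langle w,h\rangle\le f(z+h)-f(z)\le\langle s,h\rangle. \tag{2}$$

For $i\in U$, let $h_i$ be $\tau/s_i$ rounded down to a multiple of $\tau/(16n)$. Then $h_i\le\rho/n$ and $\tau-\tau/(16n)\le s_ih_i\le\tau$. Let $\lambda$ be a multiple of $\tau/16$ nearest to $f(z)$, and note that $f(z)\le 5/4$. By (2),

$$\bigl|f(z+h_S)-\lambda-\tau|S|\bigr|\le3\tau/16\qquad\text{for all }S\subseteq U. \tag{3}$$

The string consists of $U$, $z$, $h$ and $\tau$.

Now delete the isolated vertices of $G$, and call the others $1,\dots,d$. Then $2d\le n$. Index the edges by distinct members of $U$, and define $A$ by

$$(Ay)_i=\begin{cases}(z_i+h_i/2)\,y_u-(h_i/2)\,y_v&\text{if $i$ is the edge }uv,\\ z_iy_1&\text{if $i$ is not an edge.}\end{cases}$$

For $y\in\{-1,1\}^d$, the absolute values of the coordinates of $Ay$ form the vector $z+h_S$, where $S$ is the set of edges cut by $y$. Apply (3), and then Lemma 1 with $\eta=\tau/16$. ∎

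**Corollary 6.** *Fix a sequence of unconditional norms, and let $c\in\mathbb N$ and $\delta>0$.*

*(i) If $k_n(2^{-n^c})\ge n^\delta$ for all large $n$, then PARMAX is **NP**-hard with advice.*

*(ii) If $F_n(n^{-c})\ge2^{n^\delta}$ for all large $n$, then for some $C$ it is **NP**-hard with advice to approximate PARMAX within $1+n^{-C}$.*

**Proof.** In case (i) put $\varepsilon=2^{-n^c}$. In case (ii) put $\varepsilon=n^{-c}/2$ and use Lemma 3(i). In both cases $k_n(\varepsilon)\ge n^{\delta/2}$ for large $n$.

It is **NP**-complete to decide whether a graph with $m$ edges has a cut of size at least $b$, where $b\le m$ [13]. Apply Theorem 5 with $n$ polynomial in $m$ and $n^{\delta/2}\ge4m$. A "yes" instance gives $\mu(P)\ge\lambda+\tau b-\tau/4$, and a "no" instance gives $\mu(P)\le\lambda+\tau b-3\tau/4$. Both bounds are less than 2, so their ratio exceeds $1+\tau/4$. In case (ii), $1/\tau$ is polynomial in $n$. ∎

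Theorem 4 shows that these hypotheses can hardly be weakened. If the inequality in (ii) holds only finitely often for each $c$ and $\delta$, then $2^{n^{o(1)}}$ linear programs give any inverse-polynomial accuracy. If the same is true of the inequality in (i), then $2^{n^{o(1)}}$ evaluations give relative error $2^{-n^c}$ for any $c$. The only sequences left over are those that satisfy a hypothesis infinitely often but not for all large $n$.

The advice can be replaced by coin tosses when the norms are polynomial-time computable and a vector as in Lemma 2 can be found in polynomial time. A random $z$ succeeds with probability at least $1/2$, and the rest of the string is obtained from values of the norm.

Replacing "polynomial" by "subexponential" in the conjecture of [7] is necessary. The sum of the $\lceil\log_2n\rceil$ largest absolute values of the coordinates is a norm whose ball has $n^{\Theta(\log n)}$ facets, and it can be maximized in quasipolynomial time.

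## 3. Symmetric norms

A *symmetric norm* is a norm on the finitely supported real sequences that is invariant under permutations and sign changes, with $\|e_1\|=1$. We consider its restrictions to the spaces $\mathbb R^n$. The $p$-norms and the Orlicz and Lorentz sequence norms are examples.

A constant gap in the number of large coordinates need not give a constant gap in such a norm. We therefore build a map for which "no" instances shrink almost all blocks of coordinates by a constant factor, the exceptional blocks being a polynomially small fraction.

For bounded random variables, write $X\preceq Y$ if $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for every convex $\phi$. When the means are equal, it suffices to test the functions $(t-c)_+$. The relation is preserved under sums of independent variables. For $u,v\in\mathbb R^N$, write $u\preceq v$ if the relation holds between uniformly chosen coordinates. Then $u$ is a convex combination of permutations of $v$ (see [21]). Thus replacing a block $u$ of a vector by $v$ cannot decrease a symmetric norm.

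Let $R_b$ denote a sum of $b$ independent random signs. By Jensen's inequality, $R_a\preceq R_b$ for $a\le b$.

**Lemma 7.** *There is a rational $\kappa\in(0,1)$ with $R_{98}\preceq(1-\kappa)R_{100}$.*

**Proof.** If $|c|\le98$, then with positive probability $R_{98}$ is within 1 of $c$, and two more signs can then carry it to either side of $c$. Hence $\mathbb E(R_{98}-c)_+<\mathbb E(R_{100}-c)_+$. By compactness this persists for all $|c|\le98$ when $R_{100}$ is replaced by $(1-\kappa)R_{100}$ with $\kappa$ small. For $|c|>98$ the left side is $(-c)_+$, and Jensen's inequality gives what is needed. ∎

A vector $y\in\{-1,1\}^d$ *splits* a triple of indices if it is not constant on it. Guruswami [15] proved that the following promise problem is **NP**-hard.

*Instance:* A list of $M$ triples in $\{1,\dots,d\}$.

*Question:* Does some $y$ split all the triples ("yes"), or does every $y$ leave at least $M/25$ of them unsplit ("no")?

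We amplify this gap by walks in an expander, in the manner of [1].

**Lemma 8.** *There is an absolute constant $C\in\mathbb N$ such that, given $M\ge2$ triples, one can compute in polynomial time $N\times d$ matrices $B_1,\dots,B_W$ and a vector $g\in\mathbb Q^N$ with the following properties. The number $W$ is a multiple of $M$, $WN\le M^C$, and $\|g\|_\infty=1$. For every $y\in\{-1,1\}^d$:*

*(i) $B_\omega y\preceq g$ for all $\omega$;*

*(ii) if $y$ splits all triples, then each $B_\omega y$ is a permutation of $g$;*

*(iii) if $y$ leaves at least $M/25$ triples unsplit, then $B_\omega y\preceq(1-\kappa)g$ for all but at most $W/M$ indices $\omega$.*

**Proof.** Take an explicit expander of constant degree $D$ and constant spectral gap whose vertices are the $M$ triples [3, Chapter 21]. Consider a set containing at least $1/25$ of the vertices, and a random walk with $j$ vertices and uniform start. By the expander Chernoff bound [14], the walk visits the set fewer than $j/50$ times with probability at most $2e^{-cj}$, where $c>0$ is absolute. Choose a multiple $j=O(\log M)$ of 50 that makes this at most $1/M$. Let $\omega$ range over the $W=MD^{j-1}$ walks.

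With a triple $\{a,b,c\}$ associate the three forms

$$(y_a-y_b)/2,\qquad(y_b-y_c)/2,\qquad(y_c-y_a)/2.$$

If the triple is split, two of these are $\pm1$ and one is 0. Otherwise all are 0. A walk thus gives $3j$ forms $\ell_1,\dots,\ell_{3j}$. Index the $N=8^j$ rows of $B_\omega$ by $\sigma\in\{-1,1\}^{3j}$, and put

$$(B_\omega y)_\sigma=\frac1{2j}\sum_{t=1}^{3j}\sigma_t\ell_t(y),\qquad g_\sigma=\frac1{2j}\sum_{t=1}^{2j}\sigma_t.$$

If $y$ splits $s$ of the walk's triples, counted with multiplicity, then a random coordinate of $B_\omega y$ is distributed as $R_{2s}/(2j)$. This proves (i) and (ii). If $s\le49j/50$, then adding $j/50$ independent copies of the relation in Lemma 7 gives

$$R_{2s}\preceq R_{98j/50}\preceq(1-\kappa)R_{2j}.$$

With the choice of $j$, this proves (iii). ∎

To dispense with advice we need a short list of vectors, one of which witnesses the depth. Nets of this kind are used in [2] and [10]. Write $[k]=\{1,\dots,k\}$.

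**Lemma 9.** *For fixed rational $\varepsilon\in(0,1)$, one can list in time polynomial in $n$ a set $V_n\subset\mathbb Q^n$ of nonnegative nonincreasing vectors, each with first coordinate 1, that has the following property. For every symmetric norm and every $k<k_n(\varepsilon)$, some $v\in V_n$ satisfies $\|v_{[k]}\|\le(1-\varepsilon/2)\|v\|$.*

**Proof.** There is a nonnegative nonincreasing $x$ with $x_1=1$ and $\|x_{[k]}\|<(1-\varepsilon)\|x\|$. Put $\eta=\varepsilon/6$ and write $x=\sum_l(x_l-x_{l+1})\mathbf 1_{[l]}$, where $x_{n+1}=0$. Replace each $\mathbf 1_{[l]}$ by $\mathbf 1_{[l']}$, where $l'\le l$ is the largest number of the form $\lceil(1+\eta)^i\rceil$. Since $l'\ge l/(1+\eta)$, each initial sum of coordinates falls by a factor of at most $1+\eta$. By Ky Fan's dominance theorem [21], so does the norm.

Next round the nonzero coordinates down to powers of $(1+\eta)^{-1}$, and replace those below $\eta/n$ by zero. The result $v$ satisfies $v\le x$ and $\|v\|\ge(1-3\eta)\|x\|$. The required inequality follows from $1-\varepsilon\le(1-\varepsilon/2)^2$.

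Each such $v$ is a monotone assignment of $O(\log n)$ fixed values to $O(\log n)$ fixed intervals. Let $V_n$ consist of all $2^{O(\log n)}$ such assignments that begin with 1. ∎

**Theorem 10.** *There is an absolute constant $c_0>0$ for which the following hold for every symmetric norm.*

*(i) Suppose that $F_n(\varepsilon)\ge2^{n^\delta}$ for some $\varepsilon,\delta\in(0,1)$ and all large $n$. Then approximating PARMAX within $1+c_0\varepsilon\delta$ is **NP**-hard with advice. It is **NP**-hard if the norm is polynomial-time computable.*

*(ii) Suppose that the norm is polynomial-time computable and that $\log F_n(\varepsilon)=n^{o(1)}$ for every $\varepsilon$. Then for all $\theta,\delta>0$, PARMAX can be approximated within $1+\theta$ in time $2^{n^\delta}$ times a polynomial in the input size.*

**Proof.** Part (ii) follows from Lemma 3(iii) and Theorem 4.

For (i), by Lemma 3(i) we may replace $\varepsilon$ and $\delta$ by rationals at least a third as large, and assume that $k_n(\varepsilon)\ge n^\delta$ for all large $n$. Take an instance with $M$ triples. By repeating the list we may assume that $M$ is large, and in particular that $M\ge4/\varepsilon$. Apply Lemma 8, and put

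$$T=\lceil(C+2)/\delta\rceil,\qquad n=M^T,\qquad k=M^{C+1}.$$

Then $k<k_n(\varepsilon)$. Take $v\in V_n$ as in Lemma 9, and let $x=(v_1,\dots,v_k)$. For $0\le t\le T$ let

$$u^{(t)}=(v_{k+1},\,v_{k+1+M^t},\,v_{k+1+2M^t},\dots),$$

continued as long as the index is at most $n$. Since $v$ is nonincreasing, $M$ copies of $u^{(t+1)}$ dominate $u^{(t)}$ coordinatewise after rearrangement. With $\oplus$ denoting concatenation, define

$$\Psi_t=\Bigl\|x\oplus\bigoplus_{\omega=1}^W(u^{(t)}\otimes g)\Bigr\|\ge1.$$

Since $g$ has a coordinate equal to 1, we have $\Psi_0\ge\|v\|$. At the other end, $u^{(T)}=(v_{k+1})$. The vector defining $\Psi_T$ therefore has $k+WN$ coordinates, of which the $k$ largest in absolute value form $x$. Averaging its restrictions to all $k$-sets of coordinates gives

$$\Psi_T\le(1+WN/k)\|x\|\le(1+\varepsilon/4)(1-\varepsilon/2)\|v\|\le(1-\varepsilon/4)\Psi_0.$$

Hence $\Psi_{t+1}\le(1-\varepsilon/4T)\Psi_t$ for some $t<T$. If the norm is polynomial-time computable, a search through all $v\in V_n$ and $t<T$ finds a pair with

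$$\Psi_{t+1}\le\Bigl(1-\frac\varepsilon{5T}\Bigr)\Psi_t. \tag{4}$$

Otherwise such a pair and an approximation to $\Psi_t$ are supplied as advice. They depend on the instance only through $M$.

Define the matrix $A$, which has polynomially many rows, by

$$Ay=y_1x\oplus\bigoplus_{\omega=1}^W\bigl(u^{(t)}\otimes B_\omega y\bigr).$$

For a "yes" instance, Lemma 8(ii) gives $\mu(A)\ge\Psi_t$.

For a "no" instance, fix $y\in\{-1,1\}^d$, and let $\Omega$ be the exceptional set in Lemma 8(iii). Replace $B_\omega y$ by $g$ for $\omega\in\Omega$, and by $(1-\kappa)g$ for the other $\omega$. This does not decrease the norm. The resulting vector is $1-\kappa$ times one of norm $\Psi_t$, plus $\kappa$ times one that consists of $y_1x$ and at most $W/M$ copies of $u^{(t)}\otimes g$. By the domination noted above, the latter has norm at most $\Psi_{t+1}$. So (4) gives

$$\mu(A)\le(1-\kappa)\Psi_t+\kappa\Psi_{t+1}\le\Bigl(1-\frac{\kappa\varepsilon}{5T}\Bigr)\Psi_t.$$

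Add zero rows if necessary, and apply Lemma 1 with $\eta=\kappa\varepsilon/(20T)$. Since $T\le(C+3)/\delta$, the remaining gap has the stated form. ∎

Two Lorentz norms show where the boundary lies. Let $x^*$ be the nonincreasing rearrangement of the absolute values of the coordinates of $x$. For the norm $\sum_ix_i^*/i$, the all-ones vector shows that $k_n(1/3)\ge\sqrt n$ for large $n$. By Lemma 3(iii) and Theorem 10(i), this norm has no polynomial-time approximation scheme unless $\mathbf P=\mathbf{NP}$. Yet it is within a factor $O(\log n)$ of the $\infty$-norm. Its nearly Euclidean subspaces therefore have only polylogarithmic dimension, so the method of embedding a hard Euclidean instance, used in [5], does not apply.

For the norm $\sum_ix_i^*/(i\log_2 2i)$, the weights with index between $n^\delta$ and $n$ have bounded sum, while the sum of the earlier weights tends to infinity. Thus $k_n(\varepsilon)=n^{o(1)}$, and there is a subexponential approximation scheme.

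## 4. Arbitrary norms

The assumption of unconditionality cannot simply be omitted from Corollary 6(ii), even if all $\mathcal H$-polytopes are admitted and the exact maximum is required.

**Theorem 11.** *There is a sequence of norms with polytopal unit balls such that $F_n(1/4)\ge2^{n^{1/4}}$ for all large $n$ and the following holds. If deciding whether $\mu(P)\ge\beta$ for $\mathcal H$-polytopes $P$ is **NP**-hard, with or without advice, then SAT on inputs of $m$ bits has circuits of size $2^{O(\sqrt m)}$.*

**Proof.** For small $n$ use the $\infty$-norm. For large $n$, choose lists $T_0$ and $T_1$ of independent uniform vectors in $\{-1,1\}^n$, of lengths $b=2^{\lceil\log_2n\rceil^2}$ and $2^{\lceil n^{1/4}\rceil}$. Put

$$\|x\|=\max\Bigl\{\|x\|_\infty,\ \frac4n\max_{s\in T_0}|\langle s,x\rangle|,\ \frac2n\max_{s\in T_1}|\langle s,x\rangle|\Bigr\}.$$

With probability tending to 1, any two members of the lists have inner product at most $n/8$ in absolute value. Then each member of $T_1$ has norm 2, and the midpoint of two of them has norm at most $9/8$. Hence no functional in (1) serves two of them when $\varepsilon=1/4$, and $F_n(1/4)\ge|T_1|$.

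For a nonempty polytope $P$, let $r=\max_{x\in P}\|x\|_\infty$ and $h(s)=\max_{x\in P}|\langle s,x\rangle|/n$. Call a sign vector $s$ *exceptional* for $P$ if $h(s)$ differs by more than $r/16$ from the mean of $h$ over $\{-1,1\}^n$. Changing one sign changes $h$ by at most $2r/n$. By the bounded differences inequality [22], the exceptional vectors have probability at most $2e^{-n/512}$.

Consider a circuit with at most $\sqrt n$ inputs and a description of at most $b$ bits. Let $E$ be the set of vectors that are exceptional for some polytope in $\mathbb R^n$ that the circuit outputs. Its probability $q$ is at most $2^{1+\sqrt n}e^{-n/512}$, so $q(|T_0|+|T_1|)\le1/8$ for large $n$. The probability that at least $b$ members of the lists lie in $E$ is therefore at most $8^{-b}$. There are fewer than $2^{b+1}$ such circuits. We can thus fix the lists so that the bound on $F_n$ holds and, for every such circuit, fewer than $b$ members lie in $E$.

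In particular, for each such circuit some $s_0\in T_0$ lies outside $E$. For every output $P\subset\mathbb R^n$ and every $s\in T_1\setminus E$,

$$2h(s)\le2h(s_0)+r/4\le\max\{r,4h(s_0)\}.$$

So the members of $T_1\setminus E$ can be ignored in computing $\mu(P)$.

Now suppose that circuits of polynomial size transform SAT to the stated problem. On inputs of $m$ bits they produce polytopes in polynomially many dimensions $n$. For $n<m^2$, store both lists, which takes $2^{O(\sqrt m)}$ bits. For $n\ge m^2$ and large $m$ the preceding argument applies, so store only $T_0$ and $T_1\cap E$, which takes $2^{O(\log^2m)}$ bits. In either case $\mu(P)$ is found by two linear programs for each stored vector and each coordinate. ∎

Circuits of that size would contradict the non-uniform exponential time hypothesis. The proof depends on the lists being too long for a transformation to know, which leaves the following question.

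**Problem 12.** *Does Corollary 6(ii), with $\mathcal H$-polytopes in place of parallelotopes, hold for all polynomial-time computable norms?*

## 5. p-Norms

Fix $1\le p<2$. For a nonzero real $m\times d$ matrix $A$, let $\mu_p(A)$ be $\mu(A)$ for the $p$-norm, and put

$$\nu_p(A)=\max\Bigl(\sum_i\Bigl|\sum_jA_{ij}v_j\Bigr|^p\Bigr)^{1/p},\qquad K_p=\sup_A\frac{\nu_p(A)}{\mu_p(A)}.$$

Here $|\cdot|$ is Euclidean length, and the maximum is over unit vectors $v_1,\dots,v_d\in\mathbb R^d$. The number $K_1$ is Grothendieck's constant. Weighting the rows by a vector in the dual ball shows that $K_p\le K_1$.

In terms of the Gram matrix $Y$ of the $v_j$, the quantity $\nu_p(A)^p$ is the maximum of the concave function $\sum_i(AYA^T)_{ii}^{p/2}$. For rational $p$ it can be approximated within any fixed factor greater than 1 in polynomial time (see [25], [6]). The center of a parallelotope may be treated as one more column of $A$. Thus PARMAX can be approximated within every factor greater than $K_p$.

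The matching lower bound follows the plan of Raghavendra and Steurer [28] for $p=1$, in which a matrix with a large ratio is turned into a test for coordinate functions. We identify a function $f$ on $\{-1,1\}^R$ with its multilinear expansion $\sum_S\hat f(S)x^S$. Below, $x$ is uniform on $\{-1,1\}^R$ and $g$ is standard normal in $\mathbb R^R$.

We use the invariance principle of Mossel, O'Donnell and Oleszkiewicz [24] in the following form (see [26, Section 11.6]). Fix $D$ and a Lipschitz function $\psi$. Suppose that $H$ is multilinear of degree at most $D$, that $\sum_S\hat H(S)^2\le1$, and that $\sum_{S\ni l}\hat H(S)^2\le\tau$ for each $l$. Then $\mathbb E\psi(H(x))-\mathbb E\psi(H(g))\to0$ as $\tau\to0$, uniformly in $H$ and $R$.

The same conclusion holds for $\psi(t)=|t|^p$ and for $\psi(t)=\operatorname{dist}(t,[-1,1])^p$. Indeed, replacing either by the Lipschitz function $\min\{\psi,B^p\}$ changes each expectation by at most $B^{p-2}$.

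**Lemma 13.** *Suppose that $\sum_{i,j}|A_{ij}|=1$ and $0<\xi<1$. There are $D\in\mathbb N$ and $\tau>0$ such that for every $R$ there are linear operators $T_1,\dots,T_m$ on the functions on $\{-1,1\}^R$ with the following properties. Write*

$$N(f)=\Bigl(\sum_i\mathbb E|T_if(x)|^p\Bigr)^{1/p},\qquad I_l(f)=\sum_{S\ni l,\ |S|\le D}\hat f(S)^2.$$

*(i) $N(f)\le\|f\|_\infty$ for every $f$.*

*(ii) $N(f)=(1-\xi)\nu_p(A)$ when $f(x)=x_l$.*

*(iii) $N(f)\le\mu_p(A)+\xi$ when $\|f\|_\infty\le1$ and every $I_l(f)\le\tau$.*

**Proof.** Take $v_j$ attaining $\nu_p(A)$, and unit vectors $u_i$ with $\langle u_i,\sum_jA_{ij}v_j\rangle=|\sum_jA_{ij}v_j|$. Choose $D$ with $(1-\xi)^D\le\xi/4$, and put

$$Q(x)=\sum_{|S|\le D}(1-\xi)^{|S|}\hat f(S)x^S,\qquad T_if(x)=\sum_jA_{ij}\,Q(\langle u_i,v_j\rangle x).$$

The coefficient of $x^S$ in $T_if$ is at most $|\hat f(S)|\sum_j|A_{ij}|$ in absolute value. Parseval's identity now gives (i), and (ii) is immediate.

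For (iii), note that $f((1-\xi)x)$ takes values in $[-1,1]$ and differs from $Q(x)$ by at most $\xi/4$ in $L_2$. By invariance, $\tau$ can be chosen so small that

- $\operatorname{dist}(Q(g),[-1,1])$ has $L_p$-norm at most $\xi/2$, and
- replacing $x$ by $g$ in the definition of $N(f)$ changes it by at most $\xi/2$.

Let $G$ be an $R\times d$ matrix of independent standard normal variables, and put $y_j=Q(Gv_j)$. The rows of $G$ are independent and $Q$ is multilinear, so

$$\mathbb E[y_j\mid Gu_i]=Q(\langle u_i,v_j\rangle Gu_i).$$

Thus $T_if(Gu_i)=\mathbb E[(Ay)_i\mid Gu_i]$, and Jensen's inequality gives $\sum_i\mathbb E|T_if(g)|^p\le\mathbb E\|Ay\|_p^p$. Write $y=y'+y''$, where $y'$ is the nearest point of $[-1,1]^d$. Then $\|Ay'\|_p\le\mu_p(A)$, and each $y''_j$ has $L_p$-norm at most $\xi/2$. Hence $(\mathbb E\|Ay\|_p^p)^{1/p}\le\mu_p(A)+\xi/2$, which proves (iii). ∎

Khot's Unique Games Conjecture [17] asserts that for each $\eta>0$ there is an $R$ for which the following promise problem is **NP**-hard.

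*Instance:* A bipartite multigraph with sides $V$ and $W$, and a permutation $\pi_e$ of $[R]$ for each edge $e=vw$. A labeling $\ell$ *satisfies* $e$ if $\pi_e(\ell(w))=\ell(v)$.

*Question:* Does some labeling satisfy at least a fraction $1-\eta$ of the edges ("yes"), or does none satisfy more than a fraction $\eta$ ("no")?

A proof has been announced in [27]. We keep the statement as an explicit hypothesis.

**Theorem 14.** *Assume the Unique Games Conjecture, and let $p\in[1,2)$ be rational. For the $p$-norm it is **NP**-hard to approximate PARMAX within any factor less than $K_p$.*

**Proof.** Fix $A$ with $\sum|A_{ij}|=1$ whose ratio $\nu_p(A)/\mu_p(A)$ exceeds the given factor, and apply Lemma 13 with a small $\xi$. We combine it with a unique game in the standard way [18]. The variables are the values of functions $f_w:\{-1,1\}^R\to[-1,1]$ for $w\in W$. For $v\in V$ put

$$f_v(x)=\mathop{\mathbb E}_{e=vw}f_w(x_{\pi_e(1)},\dots,x_{\pi_e(R)}).$$

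Let $v$ be the endpoint in $V$ of a random edge. Up to a known scale factor,

$$\Phi=(\mathbb E_vN(f_v)^p)^{1/p}$$

is the $p$-norm of a linear image of the variables, with one row for each choice of an edge, an index $i$ and a point $x$.

For a "yes" instance take $f_w(x)=x_{\ell(w)}$. If a fraction $\eta_v$ of the edges at $v$ are unsatisfied, then $\|f_v-x_{\ell(v)}\|_\infty\le2\eta_v$. By (i) and (ii) of Lemma 13,

$$\Phi\ge\mathbb E_vN(f_v)\ge(1-\xi)\nu_p(A)-2\eta.$$

For a "no" instance take any functions $f_w$. Let $\theta$ be the probability that $I_l(f_v)>\tau$ for some $l$, and label each such $v$ with such an $l$. Since $I_l$ is convex and at most 1 on these functions, at least a fraction $\tau/2$ of the edges $e=vw$ at $v$ have $I_{\pi_e^{-1}(l)}(f_w)\ge\tau/2$. Each $w$ has at most $2D/\tau$ labels $l'$ with $I_{l'}(f_w)\ge\tau/2$; give it one of them at random, if there is any. The expected fraction of satisfied edges is at least $\theta\tau^2/(4D)$. Hence $\theta\le4D\eta/\tau^2$, and (i) and (iii) give

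$$\Phi^p\le(\mu_p(A)+\xi)^p+4D\eta/\tau^2.$$

Choosing first $\xi$ and then $\eta$ small brings the gap arbitrarily close to $\nu_p(A)/\mu_p(A)$. Now $R$ is fixed, so the $T_i$ are fixed matrices and can be replaced by close rational ones. Add zero rows if necessary and apply Lemma 1. ∎

It remains to compare $K_p$ with the factor of [5]. We use the operator that Davie [11] and Reeds [29] introduced for $p=1$; see also [16].

**Theorem 15.** *For $1\le p<2$, $K_p>1/(\gamma_1\gamma_p)$.*

**Proof.** Give $\mathbb R^N$ the standard Gaussian measure. Let $\Pi$ be the orthogonal projection onto the linear functions, and let $S=\Pi-\lambda I$ with $\lambda>0$ small. For $v(z)=z/|z|$,

$$(\mathbb E|Sv|^p)^{1/p}\le K_p\|S\|_{L_\infty\to L_p}.$$

To see this, approximate $v$ uniformly by a unit vector field with finitely many values, and follow $S$ by conditional expectation on a finite partition. This gives a matrix, does not increase the operator norm, and recovers $Sv$ in the limit. Since $\Pi v=(\mathbb E|z|/N)z$, the left side is at least $(\mathbb E|z|)^2/N-\lambda$, which tends to $1-\lambda$ as $N\to\infty$.

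Let $m_r$ be the $r$th absolute moment of a standard normal variable, and put $b=m_{p-1}/\gamma_p^{p-1}\le1$. We claim that, uniformly in $N$,

$$\|S\|_{L_\infty\to L_p}\le\gamma_1\gamma_p-b\lambda+o(\lambda). \tag{5}$$

Let $|f|\le1$, and write $\Pi f=\alpha Z$ with $\alpha\ge0$ and $Z$ a standard normal linear function. Then

$$\gamma_1-\alpha=\mathbb E\bigl[|Z|\,|f-\operatorname{sign}Z|\bigr]\ge0.$$

If $\gamma_1-\alpha\ge2\lambda/\gamma_p$, then $\|Sf\|_p\le\alpha\gamma_p+\lambda\le\gamma_1\gamma_p-\lambda$, as required. Otherwise, separating the event $|Z|\le\sqrt\lambda$ gives $\mathbb E|f-\operatorname{sign}Z|=O(\sqrt\lambda)$. Thus $\|f-\operatorname{sign}Z\|_p=o(1)$, and

$$\|Sf\|_p\le\alpha\bigl\|\,|Z|-\lambda/\alpha\bigr\|_p+o(\lambda)=\alpha\gamma_p-b\lambda+o(\lambda),$$

because the derivative of $t\mapsto\|\,|Z|-t\|_p$ at 0 is $-b$. This proves (5), and therefore

$$K_p\ge\frac{1-\lambda}{\gamma_1\gamma_p-b\lambda+o(\lambda)}.$$

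The right side exceeds $1/(\gamma_1\gamma_p)$ for small $\lambda$ provided that $b>\gamma_1\gamma_p$, that is, $m_p/m_{p-1}<1/m_1$. The function $r\mapsto m_r$ is strictly log-convex, so $m_r/m_{r-1}$ is strictly increasing. Its value at $r=2$ is $1/m_1$. ∎
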